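# THE COST OF ILL-CONDITIONED WEIGHTS IN PYRAMID LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Controlling the spectrum of the weights is a common way to ease the training of deep nets. For a depth-$L$ pyramid linear network with linearly independent inputs, Fang et al. (2021) showed that gradient descent reaches error $\epsilon$ in $O(\kappa^{2L}\log(1/\epsilon))$ iterations if the singular values of all layers stay in $[1/\kappa,1]$. We show that, for full-rank labels and $L\ge3$, the same algorithm with the same step size needs only $O(\kappa^{L-2}+\log(1/\epsilon))$ iterations. The spectral assumption is needed only for the first $O(\kappa^{L-2})$ of them. The hidden constants are polynomial in the depth and in parameters of the data, including the inverse gap between distinct singular values of the label matrix. The exponent $L-2$ is optimal for every pyramid shape. More generally, we find the exact worst-case order when each layer has its own lower bound of at most $1/2$. For labels of any rank we obtain $O(\kappa^{L-1}/\epsilon)$ iterations, assuming the spectral bounds throughout.

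## 1 INTRODUCTION

Orthogonal initialization, spectral normalization (SN) and preconditioning layers all act on the singular values of weight matrices (Hu et al., 2020; Miyato et al., 2018; Fang et al., 2021). Tight control of these values costs expressivity, so it matters how much training time is lost under looser control.

Fang et al. (2021) gave an upper bound for deep linear networks, which Wang et al. (2026) revisit in the context of language models. As long as the layers are well-conditioned, the neural tangent kernel (NTK) is positive definite. A Polyak–Łojasiewicz (PL) inequality then holds, and each step removes a fixed fraction of the loss. If the singular values lie in $[1/\kappa,1]$, this argument cannot give fewer than order $\kappa^{2L-2}$ iterations: the scalar network with all weights $1/\kappa$ has NTK $L\kappa^{-(2L-2)}$.

We find that the exponent can be reduced by more than half. The PL argument allows the gradient to be tiny at every level of the loss. In fact, a small gradient forces the loss to be very close to one of finitely many values, and a trajectory visits only polynomially many of those values. To quantify "very close", we multiply the gradients of different layers. This gives a family of inequalities whose first member is the PL inequality.

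**Summary of contributions.** We work with the pyramid networks, quadratic loss and step size of Fang et al. (2021).

- For full-rank labels, we bound the duration of the slow phase of training in terms of lower bounds on the singular values of the layers (Theorem 1). One layer needs no lower bound, and a second enters only logarithmically. Afterwards, convergence is geometric at a rate independent of the lower bounds, with no further assumption on the trajectory.
- For labels of any rank, we replace the squared product of the lower bounds by a first power, at the price of a factor $1/\epsilon$ (Theorem 2).
- We show that the duration in Theorem 1 is optimal up to polynomial factors in depth and dimension. This holds for every pyramid with upper bounds $1$ and lower bounds at most $1/2$ (Theorem 3).
- For a class of small initializations and small steps, we verify the spectral assumption and obtain the exact order of the total training time (Corollary 1).

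### 1.1 RELATED WORK

Closest to this paper are Fang et al. (2021) and Wang et al. (2026). Our result differs from theirs in two respects. First, they bound the progress of a single step, whereas we count the slow steps of an entire run. Second, their assumption must hold until the desired accuracy is reached, whereas the horizon in Theorem 1 does not depend on the accuracy.

Other analyses secure a PL inequality through a deficiency margin (Arora et al., 2019), width (Du & Hu, 2019; Hu et al., 2020) or unbalanced initialization (Wu et al., 2019; Min et al., 2023). Al Mamun et al. (2026) show that the rate of Min et al. is exact in the worst case over all targets. Their extremal targets tend to zero, while our constants depend on the labels, so the results are compatible.

The time scale $\alpha^{-(L-2)}$ for leaving the origin from weights of size $\alpha$ is well known. It appears for aligned networks in Saxe et al. (2014), and in later studies of the initial escape (Jacot et al., 2021; Rawal & DeWeese, 2026; Watanabe et al., 2026). Shamir (2019) proved lower bounds exponential in the depth for scalar networks. The scalar case of our lower bound uses this known mechanism. Our upper bound shows that the same scale governs all plateaus of any trajectory with bounded spectrum and full-rank labels, without alignment, balancedness or whitening.

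More broadly, controlling a trajectory through the distance of the loss from its critical values goes back to Łojasiewicz and Kurdyka (1998); see Josz (2023) for gradient descent. That theory yields bounds of the type in Theorem 2, with unspecified constants. Josz & Ouyang (2026) and Elhishi et al. (2026) study Kurdyka–Łojasiewicz exponents for matrix factorization. Here we need an inequality whose constant is explicit in the spectrum of each layer. The critical points themselves are described by Baldi & Hornik (1989) and Achour et al. (2021).

### 1.2 NOTATION AND DEFINITION

An $n\times m$ matrix has $\min(n,m)$ singular values, and $\sigma_{\min}$ denotes the smallest. The matrix is *tall* if $n\ge m$ and *wide* if $n\le m$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices. Let $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. Let $\log_2^+x=\max(0,\log_2x)$.

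## 2 HOW MUCH DOES THE SPECTRUM MATTER?

Let $L\ge2$ and $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. The widths form a pyramid: $n\le d_0\le\dots\le d_r\ge\dots\ge d_L$ for some $r\in\{1,\dots,L\}$. The inputs $X\in\mathbb R^{d_0\times n}$ satisfy $\xi\triangleq\sigma_{\min}(X)>0$, and the labels $Y\in\mathbb R^{d_L\times n}$ are nonzero. Define
$$Z=W_{L:1}X,\qquad E=Z-Y,\qquad \mathcal L(\theta)=\tfrac12\|E\|^2 .$$
Gradient descent is $\theta(k+1)=\theta(k)-\eta\nabla\mathcal L(\theta(k))$, and $e(k)$ denotes the residual $E$ at $\theta(k)$.

Given $0\le\mu_l\le1\le\tau_l$, put $\tau=\tau_1\cdots\tau_L$ and
$$R=\{\theta\mid \mu_l\le\sigma_{\min}(W_l),\ \|W_l\|_2\le\tau_l\ \ \forall l\},\qquad \beta=L\|X\|_2\tau\,(\|e(0)\|+\|X\|\tau).$$
These are the region and the inverse step size of Fang et al. (2021). A lower bound above $1$ can be replaced by $1$, which only enlarges $R$.

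**Parameters of the spectrum.** Call $l$ a *summit layer* if $\max(d_{l-1},d_l)=\max_jd_j$. All layers before a summit layer are tall, and all layers after it are wide. Let $a$ be a summit layer whose $\mu_a$ is smallest among the summit layers. Sort the other $L-1$ lower bounds as $m_1\le\dots\le m_{L-1}$. We assume $m_1>0$ and allow $\mu_a=0$. Define
$$P=m_2\cdots m_{L-1},\qquad \Phi=\frac{1+\log_2(m_2/m_1)}{P},\tag{1}$$
with $m_2=P=1$ if $L=2$. If every $\mu_l$ equals $1/\kappa$, then $\Phi=\kappa^{L-2}$ for $L\ge3$ and $\Phi=1+\log_2\kappa$ for $L=2$.

**Parameters of the data.** Let $q=\min(n,d_L)$, $\sigma=\sigma_{\min}(Y)$ and $\chi=\max(\tau_1,\tau_L)\|X\|_2/\xi$. Let $S$ be the set consisting of $0$ and the singular values of $Y$. Let $\Delta>0$ be the smallest distance between distinct points of $S$. Repeated singular values are allowed.

The constants $C$ and $C'$ below are given explicitly in (8) and (9). Both are bounded by a fixed polynomial in $L,q,\tau,\|X\|_2,1/\xi,1/\Delta$ and $\|e(0)\|$. They do not depend on the $\mu_l$, the hidden widths or $\eta$.

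**Theorem 1** *Suppose $Y$ has rank $q$ and $0<\eta\le1/\beta$. Assume $\theta(k)\in R$ for $k=0,\dots,K$, where $K>C\Phi/\eta$. Then $\theta(k)$ converges to a global minimizer, and*
$$\|e(k)\|^2\le\Big(\frac{\sigma}{54L\chi}\Big)^2\Big(1-\frac{\eta\sigma^2}{10\chi^2}\Big)^{k-K}\qquad\text{for all }k\ge K,\tag{2}$$
*whether or not the later iterates lie in $R$.*

Without the rank condition we have a weaker bound.

**Theorem 2** *Suppose $0<\eta\le1/\beta$. Assume $\theta(k)\in R$ for $k=0,\dots,K$, where $K\ge1$. Then, for $Y$ of any rank,*
$$\|e(K)\|\le\frac{C'}{\eta K\,m_1\cdots m_{L-1}}.$$

Both proofs are in Appendix B. The next result shows that $\Phi$, including its logarithm, is the correct quantity.

**Theorem 3** *Fix any pyramid. Let $n=d_0$, $X=I$, $\tau_l=1$ and $0\le\mu_l\le1/2$, with $m_1>0$. There exist labels $Y$ with all singular values equal to $1$ and a point $\theta(0)$ with $\|e(0)\|\le1$ such that, for every $0<\eta\le1/\beta$,*
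$$\theta(k)\in R\quad\text{and}\quad\|e(k)\|\ge\tfrac15\qquad\text{for all }k\le\frac{\Phi}{1152L^3\eta}.$$

See Appendix C for the construction. On these instances $C$ is polynomial in $L$ and $q$, so Theorems 1 and 3 match up to such a factor.

| Result | Labels | Iterations to reach $\lVert e\rVert\le\epsilon$ | $\theta(k)\in R$ assumed for |
|---|---|---|---|
| Fang et al. (2021) | any | $O(\kappa^{2L}\log\frac1\epsilon)$ | all these iterations |
| Theorem 1 | full rank | $O(\kappa^{L-2}+\log\frac1\epsilon)$ | the first $O(\kappa^{L-2})$ |
| Theorem 2 | any | $O(\kappa^{L-1}/\epsilon)$ | all these iterations |
| Theorem 3 ($\kappa\ge2$, $\epsilon<\frac15$) | full rank | $\Omega(\kappa^{L-2})$ in the worst case | n/a |

**Table 1:** The case $L\ge3$, $\tau_l=1$, $\mu_l=1/\kappa$, $\eta=1/\beta$, with data and depth fixed.

**Scope.** Like the result they improve, Theorems 1 and 2 are conditional on the trajectory. Some condition is necessary, since gradient descent started at a saddle point does not move. Our gain is in the dependence on the $\mu_l$. When these are all near $1$, or when $C$ is large, the PL bound can be numerically smaller. It remains available under our assumptions; see (4).

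**A case with no assumption on the trajectory.** Unbalanced initialization is known to keep singular values away from zero (Wu et al., 2019; Min et al., 2023). We combine this idea with Theorem 1.

**Corollary 1** *Let $L\ge3$ and $n=d_0$, let $Y$ have rank $q$, and let $a$ be any summit layer. There are $c,C''>0$, depending only on $L,X,Y$, with the following property. Suppose $0<\alpha\le c$ and $0<\eta\le c\alpha^2$. Suppose $\|W_a(0)\|_2^2\le\frac{\alpha^2}{2L}$, and the squared singular values of all other $W_l(0)$ lie in $[\alpha^2,(1+\frac1{2L})\alpha^2]$. Then, for $0<\epsilon\le1$,*
$$\|e(k)\|\ge\frac\sigma2\ \text{ if }\ \eta k\le c\,\alpha^{2-L},\qquad \|e(k)\|\le\epsilon\ \text{ if }\ \eta k\ge C''\Big(\alpha^{2-L}+\ln\frac1\epsilon\Big).$$

The proof is in Appendix D. For these initial points, the PL argument requires $\eta k$ of order $\alpha^{2-2L}\ln(1/\epsilon)$.

## 3 COUNTING THE SLOW ITERATIONS

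Sec. 3.1 records a descent inequality, and Sec. 3.2 extends the PL inequality. Sec. 3.3 uses this extension to locate the loss when the gradient is small. Sec. 3.4 turns that information into an iteration count. The four claims are proved in Appendix A.

Throughout, $0<\eta\le1/\beta$. We write $g=\|\nabla\mathcal L(\theta)\|$, and $g_k$ for its value at $\theta(k)$.

### 3.1 PRELIMINARY: DESCENT

Let $B_\lambda=\{\theta\mid\|W_l\|_2\le\lambda\tau_l\ \forall l\}$, so that $R\subseteq B_1$. Let $J=\sqrt L\,\tau\|X\|_2$. Note that $\eta\xi^2\le\eta J^2\le1$.

**Claim 3.1** *Suppose $\lambda\ge1$ and $\lambda^{2L}\le2$. On $B_\lambda$, the map $\theta\mapsto Z$ is $\lambda^LJ$-Lipschitz, $g\le\lambda^LJ\|E\|$, and*
$$\|ZE^T\|^2+\|Z^TE\|^2\le\lambda^2\chi^2g^2.\tag{3}$$
*If $\theta$ and $\theta^+=\theta-\eta\nabla\mathcal L(\theta)$ lie in $B_\lambda$ and $\|E\|\le\|e(0)\|$, then the residual $E^+$ at $\theta^+$ satisfies*
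$$\|E^+\|^2\le\|E\|^2-(2-\lambda^{2L})\eta g^2.$$

In particular, $\|e(k+1)\|^2\le\|e(k)\|^2-\eta g_k^2$ as long as the iterates remain in $B_1$.

### 3.2 MULTIPLYING THE GRADIENTS OF SEVERAL LAYERS

The gradient of one layer contains all the other layers. In a suitable product of several gradients, these factors reassemble into copies of $Z$.

**Claim 3.2** *Suppose $\theta\in R$, and $T$ is a set of $t$ layers containing $a$. Then*
$$\xi\prod_{l\notin T}\mu_l\cdot\big\|(E^TZ)^{t-1}E^T\big\|\le g^t.$$

The case $t=1$ is the PL inequality. With Claim 3.1 it gives, while the iterates remain in $R$,
$$g_k\ge\xi m_1P\,\|e(k)\|,\qquad\|e(k+1)\|^2\le\big(1-\eta\xi^2m_1^2P^2\big)\|e(k)\|^2.\tag{4}$$
The case $t=2$ will produce the factor $1/P$ in (1). The case $t=3$ will reduce the logarithm to $\log_2(m_2/m_1)$.

### 3.3 LOCATING THE LOSS

Let $\rho_1\ge\dots\ge\rho_q$ be the singular values of $E$. Let $s_i$ be the point of $S$ nearest to $\rho_i$, taking the smaller one in a tie. We call $\Lambda(\theta)=\sum_is_i^2$ the *level* of $\theta$.

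**Claim 3.3** *(i) On $B_1$ we have $|\rho_i-s_i|^2\le\chi g$ and $\big|\|E\|^2-\Lambda\big|\le3\sqrt q\,\chi g$.*

*(ii) If $Y$ has rank $q$, $\theta\in R$ and $0<g\le1$, then*
$$\big|\|E\|^2-\Lambda\big|\le\frac{C_1g^2}{P}\min\Big\{1,\sqrt{\frac{Pm_2}{g}}\Big\},\qquad C_1=\frac{10\chi^2}{\Delta^2}+\frac{4\sqrt q}{\sigma\xi}+2q\sqrt{\frac2{\sigma\xi}+\frac{4\chi^3}{\sigma^2}}.$$

Part (ii) is a PL inequality relative to the current level. Its constant is of order $P$, whereas the constant relative to zero loss is of order $m_1^2P^2$.

### 3.4 FROM LEVELS TO ITERATIONS

Define
$$\bar g=\min\Big\{1,\frac{\Delta^2}{16\chi},\frac{\xi\Delta}4\Big\},\qquad N=\min\Big\{4^q,\ 1+\frac{4J\|e(0)\|^2}{\bar g\Delta}\Big\}.$$
Call iteration $k$ *slow* if $g_k\le\bar g$. Although there can be exponentially many levels, the slow iterations of a run visit at most $N$ of them. This leads to the following count.

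**Claim 3.4** *Suppose $\theta(0),\dots,\theta(K)\in B_1$, and $g_k\ge\gamma>0$ for all $k<K$. Let $\psi$ be positive and nonincreasing, with $\big|\|e(k)\|^2-\Lambda(\theta(k))\big|\le g_k^2\psi(g_k)$ at every slow $k<K$. Then*
$$\eta K\le\frac{\|e(0)\|^2}{\bar g^2}+N\sum_{j\ge0:\ 2^j\gamma\le1}\big(\xi^{-2}+8\psi(2^j\gamma)\big).$$

## 4 CONCLUSION

For pyramid linear networks with full-rank inputs and labels, we determined the worst-case order of the training time in terms of lower bounds on the layer spectra along the trajectory. For $L\ge3$ and singular values in $[1/\kappa,1]$, poor conditioning costs a one-time delay of order $\kappa^{L-2}$. The guaranteed final rate does not depend on $\kappa$. The exact exponent for rank-deficient labels and the best dependence on $\Delta$ remain open.

## A PROOFS OF THE CLAIMS

Write $A_l=W_{L:l+1}$ and $X_l=W_{l-1:1}X$. The gradient with respect to $W_l$ is $G_l=A_l^TEX_l^T$, and $g^2=\sum_l\|G_l\|^2$.

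### A.1 PROOF OF CLAIM 3.1

Since $\lambda\tau_l\ge1$, on $B_\lambda$ the product of the spectral norms of any subset of the layers is at most $\lambda^L\tau$. For a direction $H=(H_1,\dots,H_L)$, the product rule and $\sum_l\|H_l\|\le\sqrt L\|H\|$ give
$$\|DZ[H]\|\le\lambda^LJ\|H\|,\qquad\|D^2Z[H,H]\|\le\lambda^LL\tau\|X\|_2\|H\|^2 .$$
As $B_\lambda$ is convex, the Lipschitz bound follows. The bound on $g$ follows from $\nabla\mathcal L=DZ^*[E]$.

Next, $G_LW_L^T=EZ^T$ and $X^TW_1^TG_1=Z^TEX^T$. Hence $\|ZE^T\|\le\lambda\tau_L\|G_L\|$ and $\xi\|Z^TE\|\le\lambda\tau_1\|X\|_2\|G_1\|$. This proves (3).

For the descent inequality we may assume $E\ne0$. Put
$$x=\eta\lambda^LL\tau\|X\|_2\|E\|,\qquad y=\eta\lambda^{2L}J^2.$$
Then $x+y\le\lambda^{2L}\eta\beta\le\lambda^{2L}\le2$. Taylor's formula gives $E^+=F+Q$ with
$$F=E-\eta DZ[\nabla\mathcal L],\qquad\|Q\|\le\frac{x\eta g^2}{2\|E\|}.$$
Because $\langle E,DZ[\nabla\mathcal L]\rangle=g^2$, we have $\|F\|^2\le\|E\|^2-(2-y)\eta g^2$. Therefore $\|F\|\le\|E\|-(2-y)\eta g^2/(2\|E\|)$, and so $\|F\|+\|Q\|\le\|E\|$. It follows that
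$$\|E^+\|^2\le\|F\|^2+2\|E\|\|Q\|\le\|E\|^2-(2-x-y)\eta g^2.\qquad\square$$

### A.2 PROOF OF CLAIM 3.2

Let $T=\{i_1<\dots<i_t\}$. For consecutive elements $i<j$ of $T$, put $M=W_{j-1:i+1}$, and let $M^\dagger$ be its pseudoinverse. Then $A_i=W_{L:j}M$ and $X_j=MW_{i:1}X$. Since $MM^\dagger M=M$, we get $A_iM^\dagger X_j=Z$.

Call these intermediate products $M_1,\dots,M_{t-1}$. Using $G_l^T=X_lE^TA_l$, we obtain
$$G_{i_1}^TM_1^\dagger G_{i_2}^T\cdots M_{t-1}^\dagger G_{i_t}^T=X_{i_1}(E^TZ)^{t-1}E^TA_{i_t}.\tag{5}$$

As $a\in T$, the factors of each $M_p$ are either all tall or all wide. Thus $\sigma_{\min}(M_p)$ is at least the product of their lower bounds, which is positive. The left side of (5) therefore has norm at most
$$g^t\Big/\prod_{l\notin T,\ i_1<l<i_t}\mu_l .$$
Since $i_1\le a\le i_t$, the matrix $X_{i_1}$ is tall with $\sigma_{\min}\ge\xi\prod_{l<i_1}\mu_l$, and $A_{i_t}$ is wide with $\sigma_{\min}\ge\prod_{l>i_t}\mu_l$. The right side of (5) has norm at least the product of these two numbers times $\|(E^TZ)^{t-1}E^T\|$. $\square$

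### A.3 PROOF OF CLAIM 3.3

Take a singular value decomposition $E=\sum_{i=1}^q\rho_iu_iv_i^T$. Define $z_i\ge0$ and $\zeta_i$ by
$$z_i^2=\|Zv_i\|^2+\|Z^Tu_i\|^2,\qquad\zeta_i=u_i^TZv_i.$$
Inequality (3) reads
$$\sum_i\rho_i^2z_i^2\le\chi^2g^2.\tag{6}$$

**Singular values of the residual.** We use the classical argument that a Rayleigh quotient is accurate to second order. Fix $i$, and let
$$\hat Y=-\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad x=\frac1{\sqrt2}\begin{pmatrix}u_i\\v_i\end{pmatrix}.$$
The eigenvalues $y_j$ of $\hat Y$ lie in $S\cup(-S)$. Distinct points of this set are at least $\Delta$ apart, and $s_i$ is a point of it nearest to $\rho_i$.

Let $p_j$ be the squared coordinates of $x$ in an orthonormal eigenbasis, so $\sum_jp_j=1$. Since $-Y=E-Z$, we have $(\hat Y-\rho_iI)x=-(Zv_i;Z^Tu_i)/\sqrt2$. Hence
$$\sum_jp_j(y_j-\rho_i)=-\zeta_i,\qquad\sum_jp_j(y_j-\rho_i)^2=z_i^2/2.$$
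Moreover, $|y_j-s_i|\le|y_j-s_i|^2/\Delta\le4(y_j-\rho_i)^2/\Delta$. Consequently,
$$|\rho_i-s_i|\le\frac{z_i}{\sqrt2},\qquad|\rho_i-s_i-\zeta_i|=\Big|\sum_jp_j(y_j-s_i)\Big|\le\frac{2z_i^2}\Delta.\tag{7}$$

**Part (i).** Since $0\in S$, we also have $|\rho_i-s_i|\le\rho_i$. Thus $|\rho_i-s_i|^2\le\rho_iz_i\le\chi g$ and $|\rho_i^2-s_i^2|\le3\rho_iz_i$. Sum the last inequality over $i$, and apply Cauchy–Schwarz and (6).

**Part (ii): reduction to a trace.** Call $i$ *large* if $\rho_i>\sigma/2$, and *small* otherwise.

For small $i$ we have $s_i=0$. Since $Y$ has full rank, either $\|Yv_i\|\ge\sigma$ or $\|Y^Tu_i\|\ge\sigma$. Hence $z_i\ge\sigma-\rho_i\ge\sigma/2$, and $\rho_i^2\le4\rho_i^2z_i^2/\sigma^2$. In particular,
$$E_0\triangleq\sum_{i\text{ small}}\rho_iu_iv_i^T\quad\text{satisfies}\quad\|E_0\|\le2\chi g/\sigma .$$

For large $i$, write $\rho_i^2-s_i^2=2\rho_i(\rho_i-s_i)-(\rho_i-s_i)^2$. By (7) and $\rho_i\ge\sigma/2\ge\Delta/2$,
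$$|\rho_i^2-s_i^2-2\rho_i\zeta_i|\le\frac{4\rho_iz_i^2}\Delta+\frac{z_i^2}2\le\frac{10\rho_i^2z_i^2}{\Delta^2}.$$

Collect the large singular triples into $U,D,V$, so that $E=UDV^T+E_0$ and $\|D^{-1}\|_2\le2/\sigma$. Put $\Gamma=DU^TZV$. Its trace is $\sum_{i\text{ large}}\rho_i\zeta_i$, read as $0$ if no index is large. Summing over all $i$ and using (6),
$$\big|\|E\|^2-\Lambda\big|\le2|\operatorname{tr}\Gamma|+10\chi^2g^2/\Delta^2 .$$

**Two layers.** Apply Claim 3.2 to $a$ and the layer with bound $m_1$. It gives $\|E^TZE^T\|\le g^2/(\xi P)$. Since $\Gamma D=V^T(E^TZE^T)U$,
$$|\operatorname{tr}\Gamma|\le\sqrt q\,\|\Gamma\|\le\frac{2\sqrt q}{\sigma\xi}\cdot\frac{g^2}P .$$
If $L=2$, the minimum in the claim equals $1$, and the proof is complete.

**Three layers.** For $L\ge3$, add the layer with bound $m_2$. Claim 3.2 gives $\|(E^TZ)^2E^T\|\le m_2g^3/(\xi P)$. Splitting the middle factor $E^T$ yields
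$$V^T(E^TZE^TZE^T)U=\Gamma^2D+(DU^TZ)E_0^T(ZVD).$$
By (6), both $\|DU^TZ\|$ and $\|ZVD\|$ are at most $\chi g$. Since $m_2/P\ge1$,
$$\|\Gamma^2\|\le\frac2\sigma\Big(\frac{m_2g^3}{\xi P}+\frac{2\chi^3g^3}\sigma\Big)\le\Big(\frac2{\sigma\xi}+\frac{4\chi^3}{\sigma^2}\Big)\frac{m_2g^3}P.$$
Every eigenvalue of $\Gamma$ has modulus at most $\|\Gamma^2\|^{1/2}$, so $|\operatorname{tr}\Gamma|\le q\|\Gamma^2\|^{1/2}$.

Finally, $g\le1$ implies $g^2\le\min\{g^2/P,(m_2g^3/P)^{1/2}\}$. Combining this with the two trace bounds proves (ii). $\square$

### A.4 PROOF OF CLAIM 3.4

By Claim 3.1, $\eta\sum_{k<K}g_k^2\le\|e(0)\|^2$. So at most $\|e(0)\|^2/(\eta\bar g^2)$ iterations are not slow.

**Number of levels.** The vector $(s_1,\dots,s_q)$ is nonincreasing, with entries in a set of size at most $q+1$. There are thus at most $\binom{2q}q\le4^q$ levels.

Now let $k<k'<K$ be slow iterations with different levels and no slow iteration between them. Some $s_i$ differs by at least $\Delta$ at these two iterations. At both of them, Claim 3.3(i) gives $|\rho_i-s_i|\le\Delta/4$. By Weyl's inequality and the Lipschitz bound,
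$$\frac\Delta2\le\|e(k')-e(k)\|\le J\eta\sum_{p=k}^{k'-1}g_p.$$
The first term satisfies $J\eta g_k\le\bar g/J\le\bar g/\xi\le\Delta/4$. All other terms have $g_p>\bar g$. Hence
$$\eta\sum_{k<p<k'}g_p^2\ge\frac{\bar g\Delta}{4J}.$$
These intervals are disjoint, so the level changes at most $4J\|e(0)\|^2/(\bar g\Delta)$ times along the slow iterations. At most $N$ levels therefore occur among them.

**One level and one scale.** Put $\gamma_j=2^j\gamma$. Every slow $k<K$ has $g_k\in[\gamma_j,2\gamma_j)$ for some $j\ge0$ with $\gamma_j\le1$. Fix a level and such a $j$, and suppose $M\ge1$ slow iterations belong to this pair.

At each of them, $\|e(k)\|^2$ is within $4\gamma_j^2\psi(\gamma_j)$ of the level. From the first to the last, $\|e(k)\|^2$ decreases by at least $(M-1)\eta\gamma_j^2$. Thus
$$\eta M\le\eta+8\psi(\gamma_j)\le\xi^{-2}+8\psi(\gamma_j).$$
Summing over levels and scales proves the claim. $\square$

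## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 1

Set $\epsilon_0=\sigma/(54L\chi)$, $\ell=\log_2^+\frac1{\xi\epsilon_0}$, and
$$C=\frac{\|e(0)\|^2}{\bar g^2}+N(5+\ell)(\xi^{-2}+8C_1).\tag{8}$$

**Step 1: $\|e(K)\|\le\epsilon_0$.** Suppose not. The loss is nonincreasing up to iteration $K$, so (4) gives $g_k\ge\gamma\triangleq\xi\epsilon_0m_1P$ for all $k<K$. By Claim 3.3(ii), Claim 3.4 applies with
$$\psi(g)=\frac{C_1}P\min\{1,\sqrt{Pm_2/g}\}.$$

Since $P\le m_2\le1$,
$$\log_2\frac1{m_1P}\le\log_2\frac{m_2}{m_1}+2\log_2\frac1P\le2\Phi.$$
As $\Phi\ge1$, the sum in Claim 3.4 has at most $1+\log_2^+(1/\gamma)\le(3+\ell)\Phi$ terms.

Next put $x=Pm_2/\gamma=m_2/(m_1\xi\epsilon_0)$. Splitting the sum at $j=\lceil\log_2^+x\rceil$ gives
$$\sum_{j\ge0}\psi(2^j\gamma)=\frac{C_1}P\sum_{j\ge0}\min\{1,\sqrt{2^{-j}x}\}\le\frac{C_1}P(5+\log_2^+x)\le C_1(5+\ell)\Phi.$$
Claim 3.4 now yields $\eta K\le C\Phi$, a contradiction.

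**Step 2: the later iterates.** Let $\lambda=1+\frac1{6L}$. Then $\lambda\le\frac{13}{12}$, $\lambda^L\le\frac65$ and $\lambda^{2L}\le\frac32$. We show by induction on $k\ge K$ that
$$\|e(k)\|\le\|e(K)\|,\qquad\sum_{p=K}^{k-1}\eta g_p\le\frac{9\chi}\sigma\big(\|e(K)\|-\|e(k)\|\big).$$
Both statements are trivial at $k=K$. Suppose they hold at $k$. Since $9\chi\epsilon_0/\sigma=\frac1{6L}$ and $\tau_l\ge1$, we have $\theta(k)\in B_\lambda$.

At iteration $K$ we have $J\ge\|Z\|_2\ge\sigma-\epsilon_0\ge\sigma/2$. Hence
$$\eta g_k\le\tfrac65\eta J\|e(k)\|\le\frac{6\|e(k)\|}{5J}\le\frac{9\chi}\sigma\|e(k)\|.$$
Therefore $\|\theta(k+1)-\theta(K)\|\le9\chi\|e(K)\|/\sigma\le\frac1{6L}$, and $\theta(k+1)\in B_\lambda$. Claim 3.1 gives
$$\|e(k+1)\|^2\le\|e(k)\|^2-\tfrac12\eta g_k^2.$$

At iteration $k$ we have $\sigma_{\min}(Z)\ge\sigma/2$. So one of $\|ZE^T\|$ and $\|Z^TE\|$ is at least $\sigma\|E\|/2$, and (3) gives $g_k\ge\frac{6\sigma}{13\chi}\|e(k)\|$. It follows that
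$$\|e(k+1)\|^2\le\Big(1-\frac{\eta\sigma^2}{10\chi^2}\Big)\|e(k)\|^2.$$

The descent inequality also implies $\eta g_k^2\le4\|e(k)\|(\|e(k)\|-\|e(k+1)\|)$. With the lower bound on $g_k$, this gives
$$\eta g_k\le\frac{9\chi}\sigma\big(\|e(k)\|-\|e(k+1)\|\big),$$
which is trivially true if $e(k)=0$. This closes the induction and proves (2). The trajectory has finite length, so it converges, and its limit has zero loss. $\square$

### B.2 PROOF OF THEOREM 2

Set
$$C'=\frac{\|e(0)\|^3}{\bar g^2}+\frac N\xi\big(2\xi^{-2}+48\sqrt q\,\chi\big).\tag{9}$$
We may assume $e(K)\ne0$. By (4) and Claim 3.3(i), Claim 3.4 applies with $\gamma=\xi m_1P\|e(K)\|$ and $\psi(g)=3\sqrt q\chi/g$. Using $1\le1/(2^j\gamma)$ in each term of the sum, we get
$$\eta K\le\frac{\|e(0)\|^2}{\bar g^2}+\frac{N(2\xi^{-2}+48\sqrt q\chi)}\gamma.$$
Multiply both sides by $m_1P\|e(K)\|$, which is at most $\|e(0)\|$. This gives $\eta Km_1P\|e(K)\|\le C'$. $\square$

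## C PROOF OF THEOREM 3

Let $b\ne a$ be a layer with $\mu_b=m_1$. Then $P=\prod_{l\ne a,b}\mu_l$, and $\mu_l\ge m_2$ for $l\ne a,b$. Let $\mathcal I$ be the set of summit layers, which is an interval.

We first construct a small network with layers $V_l\in\mathbb R^{\delta_l\times\delta_{l-1}}$, identity input, and a target $y$ of norm $1$. We then embed it in the given pyramid.

**Case A: $\mu_a\le\sqrt{m_1m_2}$.** Take all $\delta_j=1$ and $y=1$. Put $h=m_2$ and $h_0=\max(\mu_a,m_1)$. Start from
$$V_a=V_b=(1+\tfrac1L)h_0,\qquad V_l=(1+\tfrac1L)\mu_l\quad(l\ne a,b).$$

**Case B: $\mu_a>\sqrt{m_1m_2}$.** Here $\mu_b<\mu_a$, so $b\notin\mathcal I$ and the widths are not all equal. Put $h=\sqrt{m_1m_2}$ and $h_0=\sqrt{m_1h}$. Then $h\le\mu_l$ for every $l\ne b$.

Let $\delta_j=2$ if $d_j$ is maximal, and $\delta_j=1$ otherwise. Layers outside $\mathcal I$ are scalars, and $\delta_0,\delta_L$ are not both $2$. Choose $y$ and matrices $O_l$ with all singular values $1$ such that
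$$O_l=1\ \ (l\notin\mathcal I),\qquad\langle y,O_L\cdots O_1\rangle=h_0.$$
To do so, take the $2\times2$ factors to be identities. If $\delta_0=\delta_L=1$, the product is the inner product of two unit vectors of $\mathbb R^2$ that we are free to choose, and we take $y=1$. Otherwise the product is a unit vector of $\mathbb R^2$, and we choose $y$ at the required angle. Start from
$$V_b=(1+\tfrac1L)h_0,\qquad V_l=(1+\tfrac1L)\mu_lO_l\quad(l\ne b).$$

In both cases, $h_0\le\frac12$, $h\le1$ and $h/h_0\ge(m_2/m_1)^{1/4}$.

**Embedding.** Let $I_l$ be the possibly empty $(d_l-\delta_l)\times(d_{l-1}-\delta_{l-1})$ matrix with ones on its main diagonal and zeros elsewhere. Set
$$W_l=\operatorname{diag}(V_l,I_l),\qquad Y=\operatorname{diag}(y,I_L\cdots I_1).$$
Both $\delta_j$ and $d_j-\delta_j$ are nondecreasing functions of $d_j$. Hence the two blocks of each of these matrices are both tall or both wide. Also, the numbers $d_j-\delta_j$ form a pyramid, so $I_L\cdots I_1$ has ones on its entire main diagonal.

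Thus all singular values of $Y$ equal $1$. Those of $W_l$ are the singular values of $V_l$ together with ones. The residual is $\operatorname{diag}(V_{L:1}-y,0)$, so gradient descent changes only the blocks $V_l$, and acts on them as on the small network. From now on write
$$Z=V_{L:1},\qquad f=\langle y,Z\rangle,\qquad\mathcal L=\tfrac12-f+\tfrac12\|Z\|^2.$$

**The gradient near the initial point.** Let $\omega=\|\theta-\theta(0)\|\le\frac h{4L}$, and put $u=2h_0+\omega\le3h$. Every layer satisfies $\|V_l\|_2\le\frac12+\frac3{4L}\le\frac78$. Since $Z$ is a scalar or a vector, $\|Z\|\le(7/8)^2$. The residual therefore has norm greater than $\frac15$.

A layer initialized with singular values $(1+\frac1L)\mu_l$ has $h\le\mu_l$. Its singular values thus lie in $[\mu_l,(1+\frac2L)\mu_l]$. A layer initialized at $(1+\frac1L)h_0$ has absolute value at most $u$. Since $(1+\frac2L)^L<8$,
$$\|Z\|\le\min(1,8P)\,|V_b|\le8Pu.\tag{10}$$

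We claim that $\|\nabla_{V_l}f\|\le12LPu$ for every $l$. In Case A, this derivative is at most $8Pu$ for $l\in\{a,b\}$, and at most $8Pu^2/\mu_l\le24Pu$ otherwise.

In Case B, write $f=f_{\mathcal I}\prod_{l\notin\mathcal I}V_l$, where $f_{\mathcal I}$ is the inner product of $y$ with the ordered product of the summit layers. Replace these layers one at a time by their initial values. Since $\mu_a$ is minimal on $\mathcal I$, this gives
$$|f_{\mathcal I}|\le(h_0+L\omega)\prod_{l\in\mathcal I\setminus\{a\}}(1+\tfrac2L)\mu_l.$$
Consequently,
$$\|\nabla_{V_l}f\|\le\begin{cases}8P(h_0+L\omega)\le8LPu,&l=b,\\ 8u\prod_{j\ne l,b}\mu_j\le8Pu,&l\in\mathcal I,\\ 8P(h_0+L\omega)u/\mu_l\le10Pu,&\text{otherwise.}\end{cases}$$
This proves the claim in both cases.

The gradient of $\frac12\|Z\|^2$ with respect to any layer has norm at most $\|Z\|\le8Pu$. Altogether, $g\le16L^{3/2}Pu\le12L^2Pu$.

**Time spent near the initial point.** As long as $\omega_k\le\frac h{4L}$, we have $u_{k+1}\le(1+12L^2P\eta)u_k$. Define
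$$K_0=\frac{\ln(1+h/h_0)}{96L^3P\eta}.$$
By induction, every $k\le K_0$ satisfies
$$u_k\le2h_0(1+h/h_0)^{1/(8L)}\le2h_0+\frac h{4L},$$
that is, $\omega_k\le\frac h{4L}$. For $x\ge1$,
$$\ln(1+x^{1/4})\ge\tfrac12\ln(2x^{1/4})\ge\tfrac1{12}(1+\log_2x).$$
Taking $x=m_2/m_1$ gives $K_0\ge\Phi/(1152L^3\eta)$.

**The remaining lower bounds.** It remains to check the layers initialized at $(1+\frac1L)h_0$, for $k\le K_0$.

In Case A, all weights start positive and their product stays below $1$. No weight decreases, so $V_a,V_b\ge h_0\ge\max(\mu_a,\mu_b)$. Also $\|e(0)\|\le1$.

In Case B, let $\nu=\prod_l\|V_l(0)\|_2\le2h_0$. Initially, $f=\nu h_0\ge\nu^2/2\ge\|Z\|^2/2$. So $\mathcal L\le\frac12$ and $\|e(0)\|\le1$. By Claim 3.1, the inequality $\mathcal L\le\frac12$, equivalently $f\ge\|Z\|^2/2$, persists for $k\le K_0$.

Since $Z$ is linear in the scalar $V_b$,
$$V_b\,\partial_{V_b}\mathcal L=\|Z\|^2-f\le\tfrac12\|Z\|^2.$$
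Using (10) and $\eta\le1$, we obtain by induction that $V_b$ stays positive and
$$V_b(k+1)\ge\big(1-\tfrac\eta2\min(1,8P)\big)V_b(k)\ge\exp(-8P\eta)\,V_b(k).$$
Since $2^{1/L}\le1+\frac1L$, for $k\le K_0$ this gives
$$V_b(k)\ge(1+\tfrac1L)h_0\,(2h/h_0)^{-1/L}\ge h_0^2/h=m_1.$$
Hence $\theta(k)\in R$ for all $k\le K_0$ in both cases. $\square$

## D PROOF OF COROLLARY 1

Let $D_l=W_lW_l^T-W_{l+1}^TW_{l+1}$. We use Proposition 3.2 of Nguegnang et al. (2021): *if $\|D_l\|_2\le\delta$ for all $l<L$, then $\|W_l\|_2^2\le\|W_{L:1}\|_2^{2/L}+(L+1)^2\delta$ for all $l$.*

For $\alpha\le1$ we have $\|e(0)\|\le e_*\triangleq\|Y\|+2\|X\|$. Take every $\tau_l$ equal to
$$\tau_*=1+\Big(\big((\|Y\|+e_*)/\xi\big)^{2/L}+2(L+1)^2\Big)^{1/2}.$$
Choose $c\le1$ small enough that $\eta\le c\alpha^2$ implies $\eta\le1/\beta$ and $\eta e_*^2\le\frac{\alpha^2}{4L}$.

**Upper bounds on the layers.** Since $G_lW_l^T=W_{l+1}^TG_{l+1}$, one step changes $D_l$ by $\eta^2(G_lG_l^T-G_{l+1}^TG_{l+1})$. Suppose $\theta(0),\dots,\theta(k)\in B_1$, which holds for $k=0$. Claim 3.1 gives $\|e(k)\|\le\|e(0)\|$ and
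$$\|D_l(k)-D_l(0)\|_2\le\eta^2\sum_{p<k}g_p^2\le\eta e_*^2\le\frac{\alpha^2}{4L}.\tag{11}$$
Thus $\|D_l(k)\|_2\le2$. As $X$ is invertible, $\|W_{L:1}(k)\|_2\le(\|Y\|+e_*)/\xi$. The cited proposition gives $\|W_l(k)\|_2\le\tau_*-1$. The next step moves each layer by at most $\eta\tau\|X\|_2\|e(0)\|\le1$. By induction, all iterates lie in $B_1$, and (11) holds for all $k$.

**Lower bounds on the layers.** For $l<a$, (11) gives
$$W_l(k)W_l(k)^T\succeq W_l(0)W_l(0)^T+\big[W_{l+1}(k)^TW_{l+1}(k)-W_{l+1}(0)^TW_{l+1}(0)\big]-\tfrac{\alpha^2}{4L}I.$$
If $l+1=a$, the bracket is at least $-\frac{\alpha^2}{2L}I$. Otherwise $W_{l+1}$ is tall, and the bracket is at least $\big(\sigma_{\min}(W_{l+1}(k))^2-\alpha^2-\frac{\alpha^2}{2L}\big)I$.

Weyl's inequality for the $d_{l-1}$-th largest eigenvalue and downward induction on $l$ give
$$\sigma_{\min}(W_l(k))^2\ge\alpha^2-(a-l)\frac{3\alpha^2}{4L}\ge\frac{\alpha^2}4.$$
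Transposing the matrices and reversing their order gives the same bound for $l>a$.

**Training time.** The whole trajectory lies in $R$ with $\mu_a=0$ and $\mu_l=\alpha/2$ for $l\ne a$. Thus $\Phi=(2/\alpha)^{L-2}$, and the constant (8) is bounded in terms of $L,X,Y$. Theorem 1 with $K=\lfloor C\Phi/\eta\rfloor+1$ gives the upper bound.

For the lower bound, all layers start with spectral norm at most $2\alpha$. While these norms are at most $3\alpha$, a step moves each layer by at most $\eta e_*\|X\|_2(3\alpha)^{L-1}$. After decreasing $c$, they therefore remain at most $3\alpha$ whenever $\eta k\le c\alpha^{2-L}$. Decreasing $c$ once more ensures $\|Z\|_2\le(3\alpha)^L\|X\|_2\le\sigma/2$ during this period, and so $\|e(k)\|\ge\sigma/2$. $\square$
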